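# How Much Memory Does Variance Reduction Need? Nearly Tight Bounds for High-Dimensional PŁ and Nonconvex Sums with One Gradient per Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as `SAGA` and the `DIANA` variants of error compensated `SGD` converge linearly on heterogeneous data by keeping one control variate per sample or per worker. We ask how far this state can be compressed. We consider an average of $m$ functions on $\mathbb R^d$, each $L$-smooth. At each step a method receives one gradient of one uniformly sampled function, at a point of its choice. It keeps $sd$ bits between steps, where $1\le s\le m$, and is otherwise arbitrary.

Suppose the Polyak–Łojasiewicz (PŁ) condition holds with condition number $\kappa\gtrsim\sqrt s$, and $d$ is polynomially large in $m$, $\kappa$ and $1/\varepsilon$. We prove that every such method needs $\Omega\big(\frac{m\kappa}{\sqrt s}\log\frac1\varepsilon\big)$ steps to reach a small relative accuracy $\varepsilon$. Under analogous conditions, finding an $\varepsilon$-stationary point of a nonconvex sum with initial gap $\Delta$ needs $\Omega\big(\frac{mL\Delta}{\sqrt s\,\varepsilon^2}\big)$ steps. A new method, `Cache-VR`, matches both bounds up to logarithmic factors. For strongly convex components in high dimension we prove the weaker bound $\Omega(m\kappa^{1/3}/s)$, which already excludes the rate of `SAGA` with nearly linear memory.

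## 1 Introduction

This paper concerns the finite-sum problem

$$
\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\},\tag{1}
$$

where $f_j$ is the loss of one data point or of one worker in a federated system. The data are heterogeneous, so the vectors $\nabla f_j(x^*)$ can be large even though they sum to zero at a solution $x^*$.

**The price of linear convergence.** Sampling or compressing these vectors creates noise that persists at the optimum. Gorbunov, Kovalev, Makarenko and Richtárik [7] removed both kinds of noise from error compensated `SGD`. Their method `EC-LSVRG-DIANA` combines the two standard remedies:

1. It *stores* a control variate for each worker, as in `DIANA` [13]. Per-sample or per-worker vectors also underlie `SAGA` [5], `EF21` [18] and `FedVARP` [9].
2. It *recomputes* a control variate for each sample, by evaluating the sampled gradient a second time at a reference point.

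The messages in [7] are compressed, but the stored control variates are not. Together they occupy one copy of the model per worker. This raises the question we study:

> When control variates cannot be recomputed, how much of them must be stored?

**Sampling model.** To isolate the question, we allow one gradient evaluation per sampled index, as in `SGD` and `SAGA`. In federated terms, a random worker checks in, receives a model and evaluates one gradient.

**Definition 1.1.** An *$S$-bit method* has a state $M^t\in\{0,1\}^S$, with $M^0$ independent of the problem. At step $t=1,\dots,T$:

1. An index $j_t$ is drawn uniformly from $[m]$, independently of the past.
2. The method chooses a point as a function of $M^{t-1}$ and receives the exact gradient of $f_{j_t}$ there.
3. It computes $M^t$ from $M^{t-1}$ and this gradient.

The output $\hat x$ is a function of $M^T$. All these functions are arbitrary measurable maps. They may also depend, at no charge, on a random seed, the time, the problem parameters and all indices drawn so far, including the current one.

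In a distributed system, $M^t$ is the joint state of the server and all workers. The definition allows quantized, sparsified, sketched or shared control variates, error feedback, momentum and unlimited computation within a step.

## 2 Summary of Contributions

**⋄ Lower bounds for arbitrary methods.** For high-dimensional PŁ and nonconvex problems, we show that $sd$ bits give a speedup of at most about $\sqrt s$ over full-batch gradient descent. There is no linear-span or zero-respecting assumption.

**⋄ A matching method.** `Cache-VR` stores $O(s)$ vectors and attains both bounds up to logarithmic factors. Thus, in the regime of Theorem 3.1, shrinking a full table of control variates by a factor $\omega$ costs a factor $\widetilde\Theta(\sqrt\omega)$ in steps, whatever compression is used.

**⋄ Strongly convex problems.** We prove a polynomial, but not matching, lower bound for strongly convex components. When $\kappa=m$ and $d$ is polynomially large, a method that needs $\widetilde O(m)$ steps for constant accuracy, as `SAGA` does, must keep $\widetilde\Omega(m^{1/3}d)$ bits.

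**⋄ General framework.** All three lower bounds follow from one result about *locked oracles* (Theorem 3.3). Its main ingredient, Lemma B.2, limits how well a small memory can add up vectors that are hidden by heterogeneity.

**Table 1.** Complexity in the model of Definition 1.1. Upper bounds omit logarithmic factors other than the displayed ones. Lower bounds hold under the conditions of Theorem 3.1.

| Problem | Result | Citation | Bits | Steps |
|---|---|---|---|---|
| PŁ | `SAGA` | [17] | $md$ | $(m+m^{2/3}\kappa)\log\frac1\varepsilon$ |
| PŁ | `Cache-VR` | **new** | $sd+m$ | $(m+\frac{m\kappa}{\sqrt s})\log\frac1\varepsilon$ |
| PŁ | lower bound | **new** | $sd$ | $\frac{m\kappa}{\sqrt s}\log\frac1\varepsilon$ |
| nonconvex | `SAGA` | [17] | $md$ | $m+m^{2/3}\frac{L\Delta}{\varepsilon^2}$ |
| nonconvex | `Cache-VR` | **new** | $sd+m$ | $m+\frac{m}{\sqrt s}\frac{L\Delta}{\varepsilon^2}$ |
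| nonconvex | lower bound | **new** | $sd$ | $\frac{m}{\sqrt s}\frac{L\Delta}{\varepsilon^2}$ |
| strongly convex | `SAGA` | [5] | $md$ | $(m+\kappa)\log\frac1\varepsilon$ |
| strongly convex | lower bound | **new** | $sd$ | $\frac{m\kappa^{1/3}}{s}$ |

Earlier lower bounds, and the ideas we take from them, are discussed in Appendix A.

## 3 Main Result

We begin with the problem classes. Throughout, $f^*=\inf f$ and $\kappa=L/\mu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 3.1 (smoothness).** Every $\nabla f_j$ is $L$-Lipschitz, $f(0)-f^*\le\Delta$, and $\max_j\|\nabla f_j(0)\|\le\zeta$.

**Assumption 3.2 (PŁ condition).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

We consider two goals:

$$
\text{(A)}\quad f(\hat x)-f^*\le\varepsilon\Delta,\qquad\qquad\text{(B)}\quad\|\nabla f(\hat x)\|\le\varepsilon .
$$

**Theorem 3.1.** There are absolute constants $c,C>0$ with the following property. Let $m,d$ be even and $s\in[1,m]$. Consider a method that makes $T$ steps and keeps at most $sd$ bits, or any amount of memory if $s=m$. In each case below, there is a problem satisfying Assumption 3.1 with $\zeta^2\le d^CL\Delta$ on which the method fails with probability at least $1/2$.

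1. *Goal (A) under Assumption 3.2*, when $\kappa\ge C\sqrt s$, $\varepsilon\le c$, $d\ge(m\kappa/\varepsilon)^C$ and
$$T\le c\,\frac{m\kappa}{\sqrt s}\ln\frac1\varepsilon .$$
2. *Goal (B)*, when $L\Delta/\varepsilon^2\ge C\sqrt s$, $d\ge(mL\Delta/\varepsilon^2)^C$ and
$$T\le c\,\frac{mL\Delta}{\sqrt s\,\varepsilon^2}.$$
3. *Goal (A) with every $f_j$ being $\mu$-strongly convex*, when $\kappa\ge C$, $\varepsilon\le1/10$, $d\ge(m\kappa)^C$ and
$$T\le c\,\frac{m\kappa^{1/3}}{s}.$$

The first two bounds are attained up to logarithmic factors.

**Theorem 3.2.** Let Assumption 3.1 hold, $m\ge2$ and $s\in[m]$. With probability at least $3/4$, `Cache-VR` (Appendix E) achieves goal (A), for $\varepsilon\le 1/2$ under Assumption 3.2, and goal (B), respectively, within

$$
O\Big(\Big(m+\frac{m\kappa}{\sqrt s}\Big)\log^{3/2}m\,\log\frac1\varepsilon\Big)
\qquad\text{and}\qquad
O\Big(\Big(m+\frac{mL\Delta}{\sqrt s\,\varepsilon^2}\Big)\log^{3/2}m\Big)
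$$

steps. It keeps $O(sd\Lambda+m)$ bits. The word length $\Lambda$ is logarithmic in $m$, $d$, $2+\zeta^2/(L\Delta)$, and $\kappa/\varepsilon$ or $2+L\Delta/\varepsilon^2$, respectively.

We now introduce the framework behind Theorem 3.1. Put $n=m/2$ and write the $m$ indices as $(j,\pm)$ with $j\in[n]$. Our hard problems have the form

$$
f_{j,\pm}(z)=h_j(z)\pm\langle a_j,z\rangle .\tag{2}
$$

The large random vectors $a_j$, called *masks*, cancel in $f$. To make progress on $f$, a method must find a sequence of *keys* $k_i\sim\mathcal N(0,I_D)$, where $d/2\le D\le d$. Until key $i$ is found, $h_j$ reveals it only through a *share* $w_{ij}$. We use two types of keys.

- A *plain key* has $w_{ij}=k_i$ for every $j$.
- A *split key* has
$$w_{ij}=\alpha b_i+\nu_{ij},\qquad k_i=\frac1{\beta n}\sum_{j=1}^nw_{ij},\qquad\beta^2=\frac2s,\qquad\alpha^2=\beta^2-\frac1n,$$
where $b_i,\nu_{i1},\dots,\nu_{in}$ are independent standard Gaussian vectors.

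Different keys, with their shares, are independent. Let $\mathcal F_i$ be generated by the shares of keys $1,\dots,i$ and by auxiliary randomness independent of all the variables above.

**Definition 3.1 (locked oracle).** For each $i\in[K]$, let $\varphi_i,G_i,\psi_i$ be $\mathcal F_{i-1}$-measurable maps with $\|\varphi_i\|\le1$ and $\|\psi_i\|\le B$, and let $G_i^+$ be an $\mathcal F_i$-measurable map. Let $a_j\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma=2nB\sqrt d$, be independent of each other and of everything else. The oracle has a counter $i$, initially $1$. It answers a query $z$ with index $(j,\pm)$ as follows.

- If $\langle\varphi_i(z),k_i\rangle<\sqrt D/12$, it returns $G_i(z,j)+\psi_i(z,w_{ij})\pm a_j$.
- Otherwise *lock $i$ opens*: it returns $G_i^+(z,j)\pm a_j$ and increases the counter.

The intuition is as follows. A memory of $S$ bits holds about $S/m$ bits on a typical mask, so each response carries about $S/m$ usable bits. Bounded memory therefore acts as a compression operator on the gradients. A plain key needs about $d$ usable bits. A split key needs about $sd$, provided that the method cannot average many shares before unmasking them. Proving this proviso is the main difficulty.

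**Theorem 3.3.** There are absolute constants $c_0,C>0$ with the following property. Let $d\ge C(mK)^2$. Put $T_0=c_0m$ if all keys are split, and $T_0=c_0m/s$ if all keys are plain. A method with memory as in Theorem 3.1 opens all $K$ locks within $KT_0/2$ steps with probability at most $1/10$.

The proofs are in the appendix.

## 4 Limitations

The sampling model is essential. If each sampled function may be evaluated at two points, then `PAGE` [10] attains the full-memory rates with $O(d)$ words and an $m$-bit checklist. For the same reason, our lower bounds do not apply to the `LSVRG` estimator of [7]. They describe the cost of giving up its second evaluation.

The hard problems need polynomially large dimension and heterogeneity. For strongly convex problems the exact tradeoff remains open.

# Appendix

## A Lower Bounds and Memory: Extra Commentary

**Finite sums.** With unrestricted memory, lower bounds are known for convex sums [20] and, under individual smoothness, for nonconvex and PŁ sums [15]. We do not claim the endpoint $s=m$ of Theorem 3.1 as new. Our contribution is the dependence on $s$. Arjevani [1] studied a different resource needed for variance reduction, namely knowledge of the sampled index. Control variates can be shared when components are similar [8, 9], which we do not assume.

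**Memory.** Memory lower bounds are known for nonsmooth convex optimization [11, 12] and for streaming regression [19]. There the memory is compared with $d^2$, rather than with the size of a table of control variates. The closest model to ours is the random-query model of Raz and Zhan [16]. In it, Dinur [6] proved that the parity or majority of $m$ bits requires time–space product $\widetilde\Omega(m^2)$. That bound gives nothing beyond $m$ steps once $S\ge m$, which always holds in our setting.

**Borrowed ideas.** Randomly rotated chains and radial squashing come from [2, 4, 20]. Geometrically rescaled chains for PŁ functions appear in [21]. Section D.2 combines Nemirovski's function [14] with a barrier in the spirit of [11]. Bounding a Gaussian score by a number of bits follows [3]. `Cache-VR` uses nested reference points as in [22] and the descent inequality of [10].

## B Basic Inequalities and Technical Lemmas

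Information is measured in nats. We use two standard facts. For a standard Gaussian vector $\nu$, independent $\xi_1,\dots,\xi_n$, and any $Z$,

$$
\mathbf E\|\mathbf E[\nu\mid Z]\|^2\le2I(\nu;Z),\qquad\sum_jI(\xi_j;Z)\le I(\xi_1,\dots,\xi_n;Z).\tag{3}
$$

The first holds because a law with mean $u$ has divergence at least $\|u\|^2/2$ from $\mathcal N(0,I)$.

**Lemma B.1.** Let $a\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=2nB\sqrt d$, jointly distributed with $(Z,\nu)$ in any way. Let $y=a+\psi(Z,\nu)$ with $\|\psi\|\le B$. Then
$$I(\nu;y\mid Z)\le I(a;Z,\nu)+1/n .$$

*Proof.* Let $Q$ be the law of $a$. Then $I(\nu;y\mid Z)\le\mathbf E\,\mathrm{KL}(P_{y\mid Z,\nu}\|Q)$. Given $(Z,\nu)$, the vector $y$ is a translate of $a$, so the right side equals

$$
I(a;Z,\nu)+\frac{\mathbf E[2\langle a,\psi\rangle+\|\psi\|^2]}{2\sigma^2}.
$$

The last term is at most $B\sqrt d/\sigma+B^2/(2\sigma^2)\le1/n$. ∎

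A *masked stream* consists of independent masks $a_1,\dots,a_n$ as in Lemma B.1, secrets $\nu_1,\dots,\nu_n$, and states $X_0,X_1,\dots$ with the following properties.

- **(a)** The pair $(X_0,a)$ is independent of the secrets.
- **(b)** At step $t+1$, an index $(j,\pm)$ is drawn uniformly and independently of the masks, the secrets and the past. The state $X_{t+1}$ is a function of $X_t$, the index, and $y=a_j+\psi_t(X_t,j,\pm,\nu_j)$, where $\|\psi_t\|\le B$.
- **(c)** $I(a,\nu;X_t)\le S$ for all $t$.

**Lemma B.2 (masked summation).** If the secrets are independent standard Gaussian vectors, then for $t\le n$,

$$
\mathbf E\Big\|\mathbf E\Big[\sum_{j=1}^n\nu_j\,\Big|\,X_t\Big]\Big\|^2\le12e^6\,\frac{t(S+1)}{n}.
$$

Without masks, a single running sum would make the left side of order $t$ times the dimension. The proof tracks what the state would reveal if a random set of components were disclosed.

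*Proof.* Write $\xi_j=(a_j,\nu_j)$. For $R\subseteq[n]$, define

$$
U_R=\sum_{l\notin R}\nu_l,\qquad V_t(R)=\mathbf E\|\mathbf E[U_R\mid X_t,\xi_R]\|^2 .
$$

By (a), $V_0\equiv0$.

*One step.* Fix $R$ and put $Z=(X_t,\xi_R)$. By (b), $V_{t+1}(R)$ is at most the average, over the next index, of $\mathbf E\|\mathbf E[U_R\mid Z,y]\|^2$.

If $j\in R$, then $y$ is a function of $Z$, and this quantity equals $V_t(R)$.

If $j\notin R$, write $U_R=U_{R\cup j}+\nu_j$. The pair $(Z,y)$ is a function of $(Z,\xi_j)$. Orthogonality of martingale increments gives

$$
\begin{aligned}
\mathbf E\|\mathbf E[U_R\mid Z,y]\|^2-V_t(R)
&=\mathbf E\|\mathbf E[U_R\mid Z,y]-\mathbf E[U_R\mid Z]\|^2\\
&\le2\big(V_t(R\cup j)-\mathbf E\|\mathbf E[U_{R\cup j}\mid Z]\|^2\big)+2\,\mathbf E\|\mathbf E[\nu_j\mid Z,y]\|^2 .
\end{aligned}\tag{4}
$$

We sum (4) over $j\notin R$. Expanding $U_{R\cup j}=U_R-\nu_j$ and using $\sum_{j\notin R}\nu_j=U_R$, we get

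$$
\sum_{j\notin R}\mathbf E\|\mathbf E[U_{R\cup j}\mid Z]\|^2\ge(n-|R|-2)V_t(R).
$$

Since $a_j$ and $\nu_j$ are independent, Lemma B.1 gives

$$
I(\nu_j;Z,y)\le I(\nu_j;Z)+I(a_j;Z\mid\nu_j)+\tfrac1n=I(\xi_j;Z)+\tfrac1n .
$$

By (3) and (c), $\sum_{j\notin R}I(\xi_j;Z)\le I(\xi_{R^c};X_t\mid\xi_R)\le S$. Hence, by (3) again, the last terms of (4) sum to at most $4(S+1)$. Altogether,

$$
V_{t+1}(R)\le\Big(1+\frac4n\Big)V_t(R)+\frac2n\sum_{j\notin R}\big(V_t(R\cup j)-V_t(R)\big)+\frac{4(S+1)}n .\tag{5}
$$

*Averaging over $R$.* Let $R$ contain each index independently with probability $p$, and put $v_t(p)=\mathbf E_RV_t(R)$. Differentiating this polynomial shows that the sum in (5) has expectation $(1-p)v_t'(p)$. Put $A_t=\int_0^1v_t(p)\,dp$. Integration by parts gives

$$
\int_0^1(1-p)v_t'(p)\,dp=A_t-v_t(0)\le A_t .
$$

Therefore $A_{t+1}\le(1+6/n)A_t+4(S+1)/n$, and so $A_t\le4e^6t(S+1)/n$ for $t\le n$.

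Finally, Jensen's inequality gives

$$
v_t(p)\ge\mathbf E_R\mathbf E\|\mathbf E[U_R\mid X_t]\|^2\ge(1-p)^2v_t(0).
$$

Thus $v_t(0)\le3A_t$, which is the claim. ∎

**Lemma B.3.** If all secrets equal one standard Gaussian vector $\nu$, then $\mathbf E\|\mathbf E[\nu\mid X_t]\|^2\le2t(S+1)/n$.

*Proof.* By Lemma B.1, one step increases $I(\nu;X_t)$ by at most $\frac1n\sum_jI(a_j;X_t,\nu)+\frac1n$. By (3) and (c), the sum is at most $I(a;X_t\mid\nu)\le S$. Now use $I(\nu;X_0)=0$ and (3). ∎

## C Proof of Theorem 3.3

Put $T=\lfloor KT_0/2\rfloor$ and $t_0=\lfloor T_0\rfloor$. Say that lock $0$ opens at time $0$. Call lock $i$ *fast* if it opens by time $T$ and at most $t_0$ steps after lock $i-1$.

If all locks open by time $T$, more than half of them are fast. By Markov's inequality, it suffices to show that each lock is fast with probability at most $1/20$. This is trivial if $t_0=0$. Otherwise fix $i$, and drop it from $k_i,b_i,w_{ij},\nu_{ij}$.

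**Step 1: a run in which the lock stays closed.** Let $\tau$ be the minimum of $T$ and the opening time of lock $i-1$. After time $\tau$, answer the next $t_0$ queries by $G_i+\psi_i\pm a_j$, extending the method arbitrarily beyond time $T$. Let $\phi_1,\dots,\phi_{t_0}$ be the values of $\varphi_i$ at these queries. If lock $i$ is fast in the original run, then $\langle\phi_t,k\rangle\ge\sqrt D/12$ for some $t$.

**Step 2: selecting a query with half of the key.** Let $J\subseteq[D]$ be a uniformly random subset, independent of everything else. Write $\langle\phi_t,k\rangle=I_t+I_t'$, the contributions of $J$ and of its complement.

Conditionally on the run and the key, $\mathbf E(I_t-I_t')^2\le\|k\|_\infty^2$. Also $\mathbf E\|k\|_\infty^2\le\sqrt{3D}$. Hence $Y=\max_t|I_t-I_t'|$ satisfies

$$
\mathbf EY\le\sqrt{t_0}\,(3D)^{1/4}\le10^{-4}\sqrt D .
$$

Let $\mathcal E$ be the event that $I_t\ge\sqrt D/30$ for some $t$. On $\mathcal E$, let $\hat\phi$ be the first such $\phi_t$ with its coordinates in $J$ set to zero. Off $\mathcal E$, let $\hat\phi=0$.

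A fast lock implies $\mathcal E$ or $Y>\sqrt D/60$. Moreover, $\langle\hat\phi,k\rangle\ge\mathbf 1_{\mathcal E}\sqrt D/30-Y$. Consequently,

$$
\Pr(\text{lock $i$ is fast})\le\frac{30\,\mathbf E\langle\hat\phi,k\rangle+90\,\mathbf EY}{\sqrt D}.\tag{6}
$$

**Step 3: a masked stream.** Condition on $\mathcal F_{i-1}$, the seed and $J$. For a plain key, condition also on $k_J$. For a split key, condition also on $b$ and the $J$-coordinates of every $\nu_j$. In both cases $k_J$ is now fixed. The remaining coordinates of $k$, or of the $\nu_j$, are standard Gaussian secrets. The masks keep their original law.

Freeze the memory just before the first query with $I_t\ge\sqrt D/30$. Let $X_t$ consist of $\tau$, all indices up to time $\tau+t$, the current or frozen memory, and the freezing time if there has been one. Then $\hat\phi$ is a function of $X_{t_0}$. We check the three properties.

- Property (a) holds because only $\mathcal F_{i-1}$-measurable maps are used up to time $\tau$.
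- Property (b) holds because $\tau$ is a stopping time. The term $G_i$ and the sign are known, so they can be removed from the response.
- Property (c) holds with $S=2sd$. Indeed, the whole index sequence is independent of the masks and secrets. Given that sequence, $X_t$ has entropy at most $sd+\ln(T+1)+\ln(t_0+1)\le2sd$.

**Step 4: plain keys.** The Cauchy–Schwarz inequality and Lemma B.3 give

$$
\mathbf E\langle\hat\phi,k\rangle\le\sqrt{Ct_0sd/n}\le\sqrt{Cc_0D}.
$$

**Step 5: split keys.** Before the conditioning of Step 3,

$$
\operatorname{Cov}(k,w_j)=\frac{\alpha^2+1/n}{\beta}I=\beta I=\operatorname{Cov}\Big(\beta\sum_l\nu_l,\;w_j\Big).
$$

Thus the centered Gaussian vector $k-\beta\sum_l\nu_l$ is independent of all the shares. The vector $\hat\phi$ depends on $(b,\nu)$ only through the shares, so

$$
\mathbf E\langle\hat\phi,k\rangle=\beta\,\mathbf E\Big\langle\hat\phi,\sum_l\nu_l\Big\rangle .
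$$

Apply Lemma B.2 under the conditioning of Step 3. The right side is then at most $\beta\sqrt{Ct_0sd/n}\le\sqrt{Cc_0D}$.

If $s=m$ and memory is unlimited, note instead that at most $t_0$ secrets have been touched. The left side of Lemma B.2 is then at most $t_0D$, and $\beta\sqrt{t_0D}\le\sqrt{2c_0D}$.

In every case, (6) is at most $1/20$ when $c_0$ is small enough. ∎

## D Special Cases: Proof of Theorem 3.1

In each case we construct a random problem (2) and a locked oracle. Outside an event of probability $1/10$, the problem belongs to the required class, and its gradients equal the oracle's answers throughout the locked run. By induction on time, the two runs then coincide. We also show that the output fails if lock $K$ has not opened.

By Theorem 3.3, the method therefore fails on a valid problem with probability at least $4/5$. Averaging gives one fixed problem on which it fails with at least this probability.

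Three observations are used in both constructions.

- Rescaling the argument and the values of $f$ does not affect memory or the number of steps.
- With probability $1-O(m/d)$, all masks have norm at most $2\sigma\sqrt d=4nBd$. This gives the stated bound on $\zeta$.
- If $u$ is uniform on the unit sphere of a subspace of dimension at least $D/2$, then for fixed $x$,
$$\Pr(|\langle u,x\rangle|\ge t)\le\frac{2\|x\|^2}{Dt^2}.\tag{7}$$

### D.1 PŁ and nonconvex problems

**Construction.** Let $D=d/2$ and $z=(x,q)\in\mathbb R^D\times\mathbb R^D$. The block $x$ records progress, and the block $q$ must hold the current key.

Fix integers $K\ge N\ge2$. Let $u_1,\dots,u_{2K}$ be a uniformly random orthonormal system, which serves as the auxiliary randomness. Put $r_i=e^{-i/N}$ and $x_i=\langle x,u_i\rangle$, and note that $\sum_{l\ge i}r_l^2\le Nr_i^2$.

Take $2K$ split keys. Put $v_i=k_i/\sqrt D$ and $v_{ij}=w_{ij}/(\beta\sqrt D)$, so that $v_i$ is the average of the $v_{ij}$. By Chebyshev's inequality, with probability $1-O(mK/D)$,

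$$
0.9\le\|v_i\|\le1.1,\qquad\|w_{ij}\|\le2\sqrt D\qquad\text{for all }i,j.\tag{8}
$$

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth radial map $\rho$ with $\rho(y)=y$ for $\|y\|\le2$, with $\|\rho\|\le3$, with Jacobian norm at most $1$, and with second derivative bounded by an absolute constant. Let $\eta$ be a small absolute constant and $\theta=\eta^2/8$. Define

$$
\Phi(t)=\int_{-\infty}^t\Gamma(u/\theta)\,du,\qquad W(x)=\sum_ir_i^2\Phi(x_i/r_i),
$$

$$
Q_i(x)=r_i^{-2}\sum_{l<i}(x_l-r_l)^2,\qquad\pi_i(x)=\big(1-\Gamma(16Q_i(x))\big)\big(1-\Gamma(4x_i/r_i)\big),
$$

$$
E_{ij}(x,q)=r_i^2\pi_i(x)\Big[\eta\langle\rho(q/r_i),v_{ij}\rangle+\eta^2\,\Gamma\big(4\langle\rho(q/r_i),v_i\rangle\big)\sin(x_i/r_i)\Big].
$$

With $\bar x=\sqrt N\rho(x/\sqrt N)$, set

$$
h_j(z)=\beta\Big[\tfrac12\|x\|^2+\tfrac\eta2\|q\|^2-W(\bar x)-\sum_iE_{ij}(\bar x,q)\Big].
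$$

Write $f=\beta F$, and let $E_i$ be the average of $E_{ij}$ over $j$. The first term of $E_i$ pulls $q$ toward $r_iv_i$. Once $q$ is there, the second term pushes $x_i$ away from zero.

**Smoothness.** On the support of $\pi_i$ we have $Q_i\le1/8$ and $x_i\le r_i/2$. The latter forces $Q_l\ge1/4$ for all $l>i$, so these supports are disjoint.

The first two derivatives of $\pi_i$ are bounded by $C/r_i$ and $C/r_i^2$. Also $\|\nabla W\|\le\sqrt N$ and $\|\nabla^2W\|\le C/\theta$. Under (8), the chain rule shows that $F$ and every $h_j$ are $C$-smooth once $\eta$ is fixed. Moreover,

$$
\|\nabla E_i\|\le C_1\eta r_i,\tag{9}
$$

where $C_1$ does not depend on $\eta$.

**Lemma D.1.** Assume (8), and let $z^*=(x^*,0)$ with $x^*=\sum_ir_iu_i$. For small enough $\eta$, every $z$ satisfies

$$
\|z-z^*\|\le C\sqrt N\,\|\nabla F(z)\|.\tag{10}
$$

If in addition $\bar x_l\le r_l/2$ for all $l\ge K$, then

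$$
\|\nabla F(z)\|\ge cr_K,\qquad F(z)-F^*\ge cNr_K^2 .\tag{11}
$$

*Proof.* We distinguish three cases.

*Case 1: $\|x\|>2\sqrt N$.* By (9),
$$\|\nabla_xF\|\ge\|x\|-\sqrt N-C_1\eta\ge\|x\|/4,\qquad\eta\|q\|\le\|\nabla F\|+C_1\eta .$$
These inequalities give (10).

In the other two cases $\bar x=x$. Put $e=x-\nabla W(x)$, so that $e_l=x_l-r_l\Gamma(x_l/(\theta r_l))$.

*Case 2: $x_l>r_l/2$ for all $l$.* All $E_l$ vanish near $z$, and $\nabla F=(x-x^*,\eta q)$. This gives (10).

*Case 3: $i$ is the first index with $x_i\le r_i/2$.* Only $E_i$ can be nonzero near $z$, so

$$
\max\{\|e\|,\eta\|q\|\}\le\|\nabla F\|+C_1\eta r_i,\qquad\|x-x^*\|\le\|e\|+\sqrt Nr_i .
$$

It therefore suffices to prove $\|\nabla F\|\ge\eta^2r_i/2$. Suppose this fails.

Then $\|e\|\le r_i/8$. Since $e_l=x_l-r_l$ for $l<i$, we get $Q_i\le1/64$. If $x_i\ge2\theta r_i$, then $e_i\le-r_i/2$, which is impossible. Thus $-r_i/8\le x_i<2\theta r_i$, and $\pi_i=1$ near $x$.

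The bound on $\nabla_qF$ now gives

$$
\|q/r_i-\rho'(q/r_i)^\top v_i\|\le C_2\eta,
$$

with $C_2$ independent of $\eta$. Hence $\|q/r_i\|<2$, where $\rho$ is the identity. It follows that $\|q/r_i-v_i\|\le C_2\eta$ and $\langle q/r_i,v_i\rangle>1/2$. The factor $\Gamma$ in the second term of $E_i$ therefore equals $1$, and

$$
\langle\nabla_xF,u_i\rangle=e_i-\eta^2r_i\cos(x_i/r_i)\le(2\theta-0.9\eta^2)r_i<-\eta^2r_i/2 .
$$

This is a contradiction, so (10) holds. Cases 1 and 3 also give the gradient bound in (11).

The function $F$ is coercive, so by (10) its minimizer is $z^*$. It remains to prove the value bound. In Case 1, smoothness gives $F-F^*\ge c\|\nabla F\|^2\ge cN$.

Otherwise put $\chi(t)=t^2/2-\Phi(t)$. The difference $\chi(t)-\chi(1)$ equals $(t-1)^2/2$ for $t\ge2\theta$, and is at least $1/2-3\theta$ for $t\le2\theta$. Thus each $l$ with $x_l\le r_l/2$ contributes at least $r_l^2/8$ to $F-F^*$. At most one $E_i$ is nonzero. It belongs to such an index, and $|E_i|\le r_i^2/16$. Therefore

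$$
F-F^*\ge\frac1{16}\sum_{l=K}^{2K}r_l^2\ge cNr_K^2 .\qquad∎
$$

Smoothness and (10) give $F-F^*\le CN\|\nabla F\|^2$ and $F(0)-F^*\le CN$. Hence our problem satisfies Assumptions 3.1 and 3.2 with

$$
L=C,\qquad\mu=c\beta/N,\qquad\Delta=C\beta N.\tag{12}
$$

**The locked oracle.** Let $h_j^{[i]}$ be $h_j$ with both sums over stages restricted to indices at most $i$. Set

$$
\varphi_i(z)=\rho(q/r_i)/3,\qquad G_i=\nabla h_j^{[i-1]},\qquad G_i^+=\nabla h_j^{[i]},
$$

$$
\psi_i(z,w)=-\nabla_z\Big[\eta r_i^2\big(1-\Gamma(16Q_i(\bar x))\big)\langle\rho(q/r_i),w\rangle/\sqrt D\Big].
$$

For $\|w\|>2\sqrt D$, set $\psi_i=0$ instead. Then $B$ is an absolute constant.

Up to the query that opens lock $l$, the locked run depends on the orthonormal system only through $u_1,\dots,u_{l-1}$. Apply (7) with $\|\bar x\|\le3\sqrt N$ and take a union bound. Except with probability $O(mK^2Ne^{4K/N}/D)$, every query or output made with counter $i\le K$ satisfies

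$$
|\bar x_l|<\theta r_l\qquad\text{for all }l\ge i.\tag{13}
$$

Near a point satisfying (13), the terms of $W$ with $l\ge i$ vanish, and so do the $E_{lj}$ with $l>i$. Also $\pi_i=1-\Gamma(16Q_i)$ there. Hence $\nabla h_j=G_i^+$.

If lock $i$ stays closed, then $\langle\rho(q/r_i),v_i\rangle<1/4$. The second term of $E_{ij}$ then vanishes nearby as well, and $\nabla h_j=G_i+\psi_i$.

So the two runs coincide. For $T\le c_0mK/2$, the output satisfies (11) with probability at least $4/5$.

**Proof of part 1.** Take $N=\lfloor c\beta\kappa\rfloor$ and $K=\lfloor\frac N4\ln\frac1\varepsilon\rfloor$. The hypotheses ensure $K\ge N\ge2$ and make all exceptional probabilities small. By (12), the condition number is at most $\kappa$. By (11),
$$f(\hat z)-f^*\ge c\sqrt\varepsilon\,\Delta>\varepsilon\Delta .$$
Finally, $mK\ge cm\kappa s^{-1/2}\ln\frac1\varepsilon$. ∎

**Proof of part 2.** Take $K=N$. By (11), $\|\nabla f(\hat z)\|\ge c\beta$. Rescale so that the smoothness constant is $L$ and this lower bound equals $2\varepsilon$. By (12), the initial gap becomes at most $C\varepsilon^2N/(\beta L)$. We may therefore take $N=\lfloor c\beta L\Delta/\varepsilon^2\rfloor$, which gives the claimed bound on $T$. ∎

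### D.2 Strongly convex problems

**Construction.** Let $D=d$ and $P=2K+1$. Take $P$ independent standard Gaussian vectors. The one in position $2i$ is the plain key $k_i$, and those in odd positions are auxiliary. Let $u_1,\dots,u_P$ be their Gram–Schmidt orthonormalization.

Put $\theta=1/(4P^2)$, $\lambda=1/(4P)$ and $L_0=8P(P+1)$. For $l\le P$, define

$$
\omega_l(x)=\max\{\langle x,y\rangle:\ \|y\|\le1,\ |\langle y,u_r\rangle|\le\theta\text{ for all }r\le l\},
$$

$$
N_l(x)=\max_{r\le l}\big[\langle u_r,x\rangle-r\lambda+(P+1-r)\omega_l(x)\big],\qquad
H_l(x)=\min_p\Big[N_l(p)+\frac{L_0}2\|x-p\|^2\Big].
$$

The norm $\omega_l$ is $1$-Lipschitz. It is at least $\theta\|x\|$, and at least the distance from $x$ to the span of $u_1,\dots,u_l$.

The function $N_l$ is convex and $(P+1)$-Lipschitz. Its Moreau envelope $H_l$ is therefore convex and $L_0$-smooth, with $N_l-\frac1{12}\le H_l\le N_l$. The minimizing point $p$ satisfies $\|x-p\|\le\lambda/2$.

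In (2), take every $h_j$ equal to
$$h(x)=H_P(x)+\|x\|^2/(4P).$$
Each component is then strongly convex with condition number $O(P^3)$.

**Lemma D.2.** Let $p$ attain the minimum in $H_l(x)$, and let $g=L_0(x-p)=\nabla H_l(x)$. Suppose that $\langle u_l,x\rangle\ge-\omega_l(x)/2$. Suppose also that $|\langle g,u_r\rangle|\le\theta$ and $|\langle p,u_r\rangle|\le\theta\|p\|/2$ for all $r>l$. Then $\nabla H_P(x)=g$.

*Proof.* Since $g\in\partial N_l(p)$, we can write

$$
g=\sum_rt_ru_r+\Big(\sum_rt_r(P+1-r)\Big)y,
$$

where the $t_r$ are convex weights on the active pieces and $y\in\partial\omega_l(p)$.

For $r>l$, this gives $|\langle y,u_r\rangle|\le|\langle g,u_r\rangle|\le\theta$. So $y$ is feasible for $\omega_P$. Hence $\omega_P(p)=\omega_l(p)$ and $y\in\partial\omega_P(p)$.

Since $\|x-p\|\le\lambda/2$, we have $\langle u_l,p\rangle\ge-\omega_l(p)/2-\lambda$. For $r>l$, piece $r$ of $N_P$ exceeds piece $l$ at $p$ by at most

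$$
\langle u_r,p\rangle-\langle u_l,p\rangle-\lambda-\omega_l(p)\le0 .
$$

The active pieces of $N_l$ thus remain active in $N_P$, and $g\in\partial N_P(p)$. This is the optimality condition for $p$ in the definition of $H_P(x)$. ∎

**The locked oracle.** Let $x_\perp$ be the component of $x$ orthogonal to $u_1,\dots,u_{2i-1}$. Set

$$
\varphi_i(x)=-\frac{x_\perp}{\|x_\perp\|},\qquad G_i=\frac x{2P},\qquad\psi_i(x,k_i)=\nabla H_{2i}(x),\qquad G_i^+=\frac x{2P}+\nabla H_{2i+1}(x),
$$

with $\varphi_i=0$ if $x_\perp=0$. These maps have the required measurability, and $B=P+1$. With probability $1-O(P/d)$, all Gram–Schmidt residuals have norm at least $\sqrt d/2$.

Suppose a query leaves lock $i$ closed. Then $\langle u_{2i},x\rangle\ge-\|x_\perp\|/6$. Also $\omega_{2i}(x)^2\ge\|x_\perp\|^2-\langle u_{2i},x\rangle^2$. Together these give the first hypothesis of Lemma D.2 with $l=2i$.

Suppose a query opens lock $i$. It depends only on the first $2i$ Gaussian vectors. By (7), $\langle u_{2i+1},x\rangle\ge-\theta\|x\|/2$ with high probability, which gives the first hypothesis with $l=2i+1$.

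In both cases $p$ and $g$ do not depend on the Gaussian vectors beyond position $l$. By (7), the remaining hypotheses hold at all steps, except with probability $O((T+1)P^7/d)$. So the two runs coincide.

**Proof of part 3.** If lock $K$ has not opened, the output does not depend on the last Gaussian vector. By (7), $|\langle u_P,\hat x\rangle|\le\theta\|\hat x\|$ except with probability $O(P^4/d)$. The last piece of $N_P$ then gives $N_P(\hat x)\ge-1/4$, so $h(\hat x)\ge-1/3$.

At $x^\circ=-\sum_ru_r$ we have $\omega_P(x^\circ)\le P\theta$, and hence $h(x^\circ)\le-1+\frac14+\frac14=-\frac12$.

Averaging the pieces of $N_P$ gives

$$
h(x)\ge-\frac{\|x\|}{\sqrt P}-\frac13+\frac{\|x\|^2}{4P}\ge-\frac43 .
$$

Since $h(0)\le0$, we may take $\Delta=4/3$. The output then has gap at least $1/6=\Delta/8$. Take $K=\lfloor c\kappa^{1/3}\rfloor$ and apply Theorem 3.3 for plain keys. ∎

## E `Cache-VR`: Proof of Theorem 3.2

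The method obtains gradient differences by waiting for cached indices to be sampled again. For goal (B), set $\mu=0$ below.

> **Algorithm 1** (`Cache-VR`, one epoch starting from $x^0$)
>
> **Parameters:** $H=\lfloor\log_4s\rfloor$, $P=2^H$, $\gamma=1/(4L\sqrt{H+1})$, $A_\ell=\lceil2^\ell\sqrt s\rceil$, $B_\ell=\lceil2^\ell m/\sqrt s\rceil$.
>
> 1. Query $x^0$ until every index has appeared, accumulating $g^0=\nabla f(x^0)$. Set $x^1=x^0-\gamma g^0$.
> 2. For $t=1,\dots,P-1$:
>    - Let $2^\ell$ be the largest power of two dividing $t$, and put $t^-=t-2^\ell$.
>    - Query $x^{t^-}$ for $A_\ell$ steps. Cache the indices $j_p$ and the gradients.
>    - Query $x^t$ for $B_\ell$ steps, with indices $j'_q$, and accumulate
>    $$g^t=g^{t^-}+\frac m{A_\ell B_\ell}\sum_{p,q}\mathbf 1[j_p=j_q']\big(\nabla f_{j_q'}(x^t)-\nabla f_{j_p}(x^{t^-})\big).$$
>    - Set $x^{t+1}=x^t-\gamma g^t$ and clear the cache.
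> 3. Start the next epoch from $x^P$ with probability $\frac1{1+\gamma\mu P}$, and from each $x^t$ with $t<P$ with probability $\frac{\gamma\mu}{1+\gamma\mu P}$.

The first epoch starts from $0$. For goal (A), the output is the point selected by the last epoch. For goal (B), it is a uniformly random iterate $x^t$, $t<P$, of a uniformly random epoch. These selections are drawn in advance.

**Cost of an epoch.** Step 1 takes at most $m(1+\ln m)$ queries in expectation and needs an $m$-bit checklist. Each level $\ell<H$ occurs $P/2^{\ell+1}$ times, at $O(2^\ell m/\sqrt s)$ queries each. An epoch therefore costs $O(m\log m)$ queries in expectation.

The cache holds $A_\ell\le s$ vectors. Only the pairs $(x,g)$ along the chain $t,t^-,(t^-)^-,\dots,0$ are needed later. Thus $O(s)$ vectors suffice.

**Lemma E.1.** Let $e^t=g^t-\nabla f(x^t)$, with $g^t$ evaluated exactly at the iterates. Then

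$$
\sum_{t<P}\mathbf E\|e^t\|^2\le3HL^2\sum_{t<P}\mathbf E\|x^{t+1}-x^t\|^2 .
$$

*Proof.* Condition on the past before iteration $t$, and put $d_j=\nabla f_j(x^t)-\nabla f_j(x^{t^-})$ and $r=L\|x^t-x^{t^-}\|$.

Each term $m\mathbf 1[j_p=j_q']d_{j_p}$ has mean $\nabla f(x^t)-\nabla f(x^{t^-})$ and second moment at most $mr^2$. Two terms that share exactly one of $p,q$ have expected inner product at most $r^2$. Terms that share neither are independent.

So $e^t-e^{t^-}$ is conditionally centered, with variance at most

$$
\Big(\frac m{A_\ell B_\ell}+\frac1{A_\ell}+\frac1{B_\ell}\Big)r^2\le3\cdot4^{-\ell}r^2\le3L^22^{-\ell}\sum_{u=t^-}^{t-1}\|x^{u+1}-x^u\|^2 .
$$

These increments are orthogonal, and the one at time $t$ appears in exactly $2^\ell$ of the errors. For a fixed level, the intervals $[t^-,t)$ are disjoint. Summing over the $H$ levels proves the lemma. ∎

**Convergence with rounding.** Round all stored vectors to a grid. Choose it fine enough that the direction $(x^t-x^{t+1})/\gamma$ actually used is within $\xi$ of the exact $g^t$. Only polynomially many roundings, with polynomially bounded coefficients, enter each direction. In units where $L=\Delta=1$, a mesh of $\xi/\mathrm{poly}(m,d)$ is therefore enough.

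Smoothness gives

$$
f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\gamma\|e^t\|^2+\gamma\xi^2 .
$$

Put $\delta_t=\mathbf Ef(x^t)-f^*$. Our stepsize satisfies $\frac1{2\gamma}-\frac L2-3\gamma HL^2\ge\frac L2$. Summing over the epoch and applying Lemma E.1, we obtain

$$
\delta_P+\frac\gamma2\sum_{t<P}\mathbf E\|\nabla f(x^t)\|^2+\frac L2\sum_{t<P}\mathbf E\|x^{t+1}-x^t\|^2\le\delta_0+\gamma P\xi^2 .\tag{14}
$$

*Goal (A).* By Assumption 3.2 and (14), the next epoch starts with expected gap

$$
\frac{\delta_P+\gamma\mu\sum_{t<P}\delta_t}{1+\gamma\mu P}\le\frac{\delta_0+\gamma P\xi^2}{1+\gamma\mu P}.
$$

After $E$ epochs the expected gap is at most $(1+\gamma\mu P)^{-E}\Delta+\xi^2/\mu$. Take $\xi^2=\mu\varepsilon\Delta/40$ and $E=O\big((1+\frac1{\gamma\mu P})\log\frac1\varepsilon\big)$ to make this at most $\varepsilon\Delta/20$.

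*Goal (B).* Telescoping (14) gives $\mathbf E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma PE}+2\xi^2$. This is at most $\varepsilon^2/20$ for $\xi^2=\varepsilon^2/80$ and $E=\lceil80\Delta/(\gamma P\varepsilon^2)\rceil$.

Since $P\ge\sqrt s/2$, multiplying $E$ by $O(m\log m)$ gives the two claimed bounds in expectation.

**Word length.** By (14) and Markov's inequality, with probability at least $19/20$ all iterates have norm at most $\mathrm{poly}(m,E)\sqrt{\Delta/L+\xi^2/L^2}$. The gradients satisfy $\|\nabla f_j(x)\|\le\zeta+L\|x\|$. On this event every stored coordinate fits in $O(\Lambda)$ bits.

Abort on overflow, or if the number of queries exceeds twenty times its expected bound. Each of these events has probability at most $1/20$. By Markov's inequality, so does an inaccurate output of the run without aborts. The method therefore succeeds with probability at least $3/4$. ∎
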